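# Optimal unrolling of nonnegative equilibrium layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly feedforward networks with nonnegative weights and concave activation functions can approach the fixed point of a nonnegative equilibrium layer $z=\min\{Wz+x,\mathbf 1\}$. We first treat every $W$ with row sums below one. Up to a polynomial factor independent of $D$, the least error at depth $D$ is the probability that the random walk with transition matrix $W$ visits more than $D$ distinct states. Consequently, nearest-neighbor convolutional layers can be accelerated exactly to the Chebyshev rate in one dimension, but only by a constant factor in three or more dimensions. We then prove that, for dense layers, no network of subexponential size has an asymptotically better rate per layer than the plain fixed point iteration. For uniform weights, the Gauss–Seidel iteration uses the asymptotically least number of neurons, including the leading constant. The same method gives the exact number of neurons needed for zero error when $W$ has a symmetric zero pattern.

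## 1. Introduction

Neural networks with nonnegative weights arise in interpretable representation learning and in analog hardware, and their fixed points admit a rigorous theory. Piotrowski et al. (2024) consider, in particular, networks with nonnegative weights and biases and with activation functions that are concave on $\mathbb R_+$. They give mild conditions under which such a network has a unique fixed point, to which the fixed point iteration converges (their Proposition 19 and Corollary 20). Two of their motivations are deep equilibrium (DEQ) models, whose layers output a fixed point (Bai et al., 2019), and loop unrolling, in which a feedforward network replaces an iterative solver. We ask how much faster an arbitrary network of their class can converge than the iteration does.

We study the layer that maps $x\in\mathbb R^k_+$ to the solution of
$$z=\min\{Wz+x,\mathbf 1\},\qquad W\ge 0. \tag{1}$$
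Up to scaling, this is the ReLU6 layer of the positive concave DEQ models of Gabor et al. (2024). If the row sums of $W$ are at most $\rho<1$, then $D$ iterations form a network with depth $D$, $kD$ neurons, and error at most $\rho^D$. A competing network may choose its architecture, weights, and concave activations with full knowledge of $W$. For example, it can apply $(I-W)^{-1}$ at no cost. It cannot subtract iterates, as momentum and Chebyshev acceleration do.

Earlier rate bounds concern particular solvers. The bound by the nonlinear spectral radius (Piotrowski and Cavalcante, 2022; Piotrowski et al., 2024, Section 7.1.1) applies to the iteration itself, and that radius is zero for (1). Liu et al. (2019) bound the rate of a specific unrolled architecture for sparse coding. Goyal and Grand-Clément (2023) bound the rate of first-order methods for Markov decision processes. Wu et al. (2024) and Liu et al. (2025) establish expressive advantages of DEQ models, but do not seek the best unrolling of a given layer.

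The closest lower bounds concern monotone networks. Bakaev et al. (2025) prove that the function $\mathsf m_k$ defined by $\mathsf m_0=0$ and $\mathsf m_i=\operatorname{ReLU}(x_i+\mathsf m_{i-1})$ needs depth $k$ for exact computation by ReLU networks with nonnegative weights. This is a special case of our first result (Remark 8). Mikulincer and Reichman (2022) and Hertrich and Loho (2024) derive size bounds for other functions from monotone circuit complexity and extension complexity, respectively. To our knowledge, optimal convergence rates over all architectures have not previously been determined for (1).

Our results are arranged as follows.

1. Section 2 defines the networks and the random walk associated with $W$.
2. Section 3 determines the optimal error at every depth and for every $W$, up to the factor $20k^2/(1-\rho)$ (Proposition 7).
3. Section 4 bounds the error for dense layers in terms of both depth and size (Proposition 12).
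4. Section 5 treats zero error. The least size is the number of connected vertex sets in the graph of $W$ (Proposition 14).
5. Section 6 applies these results.
   - For uniform weights, the best network asymptotically saves a factor strictly between one and two in neurons over the plain iteration, and we determine this factor.
   - For convolutional layers, the possible acceleration depends on the spatial dimension.
6. Section 7 lists open questions.

## 2. Key concepts

Let $k\ge2$ and $V=\{1,\dots,k\}$. Inequalities and minima of vectors are coordinatewise. We write $e_j$ for the standard basis vectors, and $S+j$ and $S-j$ for adding and removing an element of a set.

**Definition 1.** Let $\rho\in(0,1)$, and let $W\in\mathbb R_+^{k\times k}$ have row sums at most $\rho$. For $x\in\mathbb R^k_+$, the right side of (1) is a monotonic $\rho$-contraction in $z$ for the maximum norm. We denote its fixed point by $z(x)\in[0,1]^k$.

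**Definition 2.** A *concave network* of size $s$ consists of neurons $u_v=\sigma_v(g_v)$, $v=1,\dots,s$, and outputs $F_1,\dots,F_k$. A *signal* is a constant plus a formal nonnegative linear combination of the inputs $x_1,\dots,x_k$ and the neurons. We require that

- each $F_i$ is a signal;
- each $g_v$ is a signal that involves only neurons preceding $u_v$;
- each $\sigma_v$ is nondecreasing and concave on an interval containing $g_v(\mathbb R^k_+)$.

The depth of a signal is the largest depth of a neuron occurring in it, or zero if there is none. The depth of $u_v$ is one more than that of $g_v$. The *depth* of the network is the largest depth of an output, and its *error* is $\sup_{x\ge0}\|F(x)-z(x)\|_\infty$.

**Remark 3.** Definition 2 covers all networks with nonnegative weights and biases and with activations from lists (L1)–(L2) of Piotrowski et al. (2024), such as the sigmoid, tanh, and capped ReLU. It also permits skip connections and a different activation for each neuron. The concave networks we construct use only nonnegative biases and the activation $\min\{\cdot,1\}$.

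**Definition 4.** The *walk of $W$* moves from $i$ to $j$ with probability $W_{ij}$ and is killed with probability $1-\sum_jW_{ij}$. Let $\mathcal R$ be the set of states that it visits, including its starting state. With $\mathbb P_i$ denoting the law of the walk started at $i$, set
$$\pi_D(i)=\mathbb P_i(|\mathcal R|>D).$$

Equation (1) is the classical optimal stopping equation for this walk, with running cost $x$ and stopping cost one.

## 3. Depth of concave networks

In this section $W$ is any matrix as in Definition 1, and the size is unrestricted. We first construct a network with error $\pi_D$. We then analyze a single neuron and deduce that the construction is essentially optimal.

### 3.1 Construction of accelerated networks

The fixed point iteration spends one layer on each step of the walk. The following network spends a layer only on first visits.

**Lemma 5.** *For every $D\ge0$, some concave network of depth at most $D$ satisfies $0\le F_i-z_i\le\pi_D(i)$ on $\mathbb R_+^k$ for all $i$.*

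**Proof.** For $i\in S\subseteq V$ and $j\notin S$, let
$$G^S=(I-W_{SS})^{-1}\ge0,\qquad Q^S_{ij}=\sum_{m\in S}G^S_{im}W_{mj}.$$
Thus $Q^S_{ij}$ is the probability that the walk from $i$ leaves $S$ and first does so at $j$. Put $u_{S,i}=1$ if $|S|=D+1$. For $|S|\le D$, put
$$u_{S,i}=\min\Big\{1,\ \sum_{m\in S}G^S_{im}x_m+\sum_{j\notin S}Q^S_{ij}\,u_{S+j,j}\Big\}.$$
The outputs are $F_i=u_{\{i\},i}$.

Fix $x$. From $z\le Wz+x$ we get
$$z_i\le\sum_{m\in S}G^S_{im}x_m+\sum_{j\notin S}Q^S_{ij}z_j, \tag{2}$$
with equality if $z_m<1$ for all $m\in S$. Downward induction on $|S|$ gives $u_{S,i}\ge z_i$.

We claim that, if $z_m<1$ for all $m\in S-i$, then
$$u_{S,i}-z_i\le\mathbb P_i(|\mathcal R\cup S|>D).$$
This is clear if $|S|=D+1$ or $z_i=1$. Otherwise (2) is an equality, and downward induction gives
$$u_{S,i}-z_i\le\sum_{j\notin S}Q^S_{ij}\,\mathbb P_j(|\mathcal R\cup S|>D)=\mathbb P_i(|\mathcal R\cup S|>D),$$
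by the strong Markov property. Now take $S=\{i\}$. ∎

### 3.2 Neurons near saturation

All our lower bounds use the same finite set of inputs. Let $\tau=(1-\rho)/2$. For $y\in[-1,1]^k$, define
$$X(y)=(I-W)\big((1-\tau)\mathbf 1+\tau y\big),$$
and abbreviate $f(X(y))$ to $f[y]$. The vector $(1-\tau)\mathbf 1+\tau y$ lies in $[\rho,1]^k$. Hence $X(y)\ge0$ and
$$z[y]=(1-\tau)\mathbf 1+\tau y.$$
At $X(e_j)$, coordinate $j$ has just reached its cap. Therefore $x^{(j)}=X(e_j)+\tau e_j$ satisfies $z(x^{(j)})=z[e_j]$. The *test points* are
$$X(0),\qquad X(\pm e_j),\qquad X(e_j\pm e_m)\ \ (m\ne j),\qquad x^{(j)}.$$

Fix a concave network. Interpolating $\sigma_v$ linearly between the values of $g_v$ at the test points, we may assume that
$$\sigma_v(\xi)=\text{const}+\sum_t\lambda_{v,t}\min\{\xi,t\},\qquad\lambda_{v,t}\ge0, \tag{3}$$
where the sum is finite. This changes no signal at a test point. All signals are concave and nondecreasing.

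Let $\alpha_v=\sum_{t>g_v[0]}\lambda_{v,t}$, the right derivative of $\sigma_v$ at $g_v[0]$. Define vectors $p(f)\ge0$ by
$$p(x_l)=e_l,\qquad p(u_v)=\alpha_vp(g_v),$$
extended linearly to signals, with constants mapped to zero. By induction, $p(f)$ is a supergradient of $f$ at $X(0)$. With $q(f)=(I-W^\top)p(f)$, we therefore have
$$B_f(y):=f[0]+\tau\langle q(f),y\rangle-f[y]\ge0 .$$
Finally, define the nonnegative quantities
$$E_j(f)=\frac1\tau\sum_{m\ne j}\Big(f(x^{(j)})-f[e_j]+B_f(e_j+e_m)+B_f(e_j-e_m)\Big), \tag{4}$$
$$M_j(f)=\sum_{m\ne j}|q_m(f)|.$$

The functional $E_j$ is linear in the pair $(f,p(f))$ and vanishes on constants. It is small when $f$ is nearly affine before coordinate $j$ saturates and nearly ignores $x_j$ afterwards. The next lemma shows that a neuron can bring this about only if its vector $q$ is nearly parallel to $e_j$.

**Lemma 6.** *The following hold for all $j\in V$.*

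1. *$E_j(x_l)=k-1$ if $l=j$, and $E_j(x_l)=0$ otherwise.*
2. *$E_j(u_v)\ge\alpha_v\min\{E_j(g_v),M_j(g_v)\}$.*
3. *If $|F_i-z_i|\le\varepsilon$ at the test points, then $\|q(F_i)-e_i\|_1\le2k\varepsilon/\tau$ and $E_j(F_i)\le10(k-1)\varepsilon/\tau$.*

**Proof.** 1) This is immediate from (4).

2) Write $g=g_v$, $q=q(g)$, and $g^t=\min\{g,t\}$. Assign to $g^t$ the supergradient $p(g)$ if $t>g[0]$, and $0$ otherwise. By (3),
$$E_j(u_v)=\sum_t\lambda_{v,t}E_j(g^t),$$
and all terms are nonnegative. It suffices to prove $E_j(g^t)\ge\min\{E_j(g),M_j(g)\}$ for $t>g[0]$. For such $t$ we have $B_{g^t}\ge B_g$.

If $g(x^{(j)})\le t$, then $g^t$ and $g$ agree at $x^{(j)}$ and at $X(e_j)$. Hence $E_j(g^t)\ge E_j(g)$.

If $g(x^{(j)})>t$, then $g^t(x^{(j)})=t\ge g^t[e_j\pm e_m]$. For both signs,
$$g^t(x^{(j)})-g^t[e_j]+B_{g^t}(e_j\pm e_m)=\big(t-g^t[e_j\pm e_m]\big)+B_{g^t}(e_j)\pm\tau q_m\ge\pm\tau q_m .$$
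Thus the $m$-th summand of (4) is at least $\tau|q_m|$, and $E_j(g^t)\ge M_j(g)$.

3) The inequalities $B_{F_i}(\pm e_j)\ge0$ give $\tau|q_j(F_i)-(e_i)_j|\le2\varepsilon$, which proves the first bound. Next, $F_i(x^{(j)})-F_i[e_j]\le2\varepsilon$, and
$$B_{F_i}(e_j+e_m)+B_{F_i}(e_j-e_m)=2F_i[0]+2\tau q_j(F_i)-F_i[e_j+e_m]-F_i[e_j-e_m]\le8\varepsilon .$$
Each summand of (4) is therefore at most $10\varepsilon$. ∎

### 3.3 The optimal error at a given depth

**Proposition 7.** *For every $D\ge0$ and $i\in V$,*
$$\frac{1-\rho}{20k^2}\,\pi_D(i)\ \le\ \inf_F\ \sup_{x\ge0}|F_i(x)-z_i(x)|\ \le\ \pi_D(i),$$
*where $F$ ranges over concave networks of depth at most $D$ and of any size.*

**Proof.** The upper bound is Lemma 5. For $A\subseteq V$ and $r\ge0$, define $h_{A,r}\in[0,1]^k$ by $h_{A,r}(l)=\mathbb P_l(|\mathcal R\setminus A|>r)$. Then
$$h_{A,r}(l)=(Wh_{A,r})(l)\quad(l\in A),\qquad h_{A,r}(j)=h_{A+j,r-1}(j)\quad(j\notin A,\ r\ge1). \tag{5}$$
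We claim that, for every signal $f$, every $A$, and every $r$ at least the depth of $f$,
$$\sum_{j\notin A}E_j(f)\ge\langle q(f),h_{A,r}\rangle. \tag{6}$$
Both sides are linear, so it suffices to treat the inputs and then the neurons in order.

For $f=x_l$, the right side is $((I-W)h_{A,r})(l)$. It is zero if $l\in A$ and at most one otherwise. Thus (6) follows from Lemma 6.1.

For $f=u_v$, write $g=g_v$ and $q=q(g)$. The depth of $g$ is at most $r-1$. By Lemma 6.2, it suffices to show that
$$\Sigma:=\sum_{j\notin A}\min\{E_j(g),M_j(g)\}\ge\langle q,h_{A,r}\rangle.$$
Let $U=\{j\notin A:M_j(g)<E_j(g)\}$.

*Case 1: $U=\emptyset$.* Apply (6) to $g$, $A$, and $r$.

*Case 2: $U=\{j\}$.* Applying (6) to $g$, $A+j$, and $r-1$ gives $\Sigma\ge M_j(g)+\langle q,h_{A+j,r-1}\rangle$. By (5), the vectors $h_{A+j,r-1}$ and $h_{A,r}$ agree at $j$. They differ by at most one elsewhere. Hence $\Sigma\ge\langle q,h_{A,r}\rangle$.

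*Case 3: $U$ contains distinct $j$ and $j'$.* Then $\Sigma\ge M_j(g)+M_{j'}(g)\ge\|q\|_1\ge\langle q,h_{A,r}\rangle$.

This proves (6). Apply it to $F_i$ with $A=\emptyset$ and $r=D$. If $|F_i-z_i|\le\varepsilon$, Lemma 6.3 yields
$$\pi_D(i)\le\frac{2k\varepsilon}{\tau}+\frac{10k(k-1)\varepsilon}{\tau}\le\frac{20k^2\varepsilon}{1-\rho}.\qquad∎$$

**Remark 8.** The substitutions $z'=\mathbf 1-z$ and $x'=(I-W)\mathbf 1-x$ turn (1) into $z'=\operatorname{ReLU}(Wz'+x')$. Negating all neurons exchanges concave and convex activations. Our lower bounds therefore also hold for this ReLU layer and networks with nonnegative weights and nondecreasing convex activations. Suppose the only nonzero weights are $W_{i,i-1}=\rho$. Then $z'_k$ is a rescaling of $\mathsf m_k$, and $\pi_D(k)=\rho^D>0$ for $D<k$. This gives a quantitative form of the depth bound of Bakaev et al. (2025).

## 4. Size of concave networks

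Proposition 7 does not count neurons, and its lower bound vanishes for $D\ge k$. We now prove a bound that holds at every depth, for layers of the following kind.

**Assumption 9.** Every row of $W$ sums to $\rho$, and every entry is at most $\rho/d$.

Here $\rho$ is the spectral radius of $W$, and $d$ is a lower bound on its fan-in. The tools of Section 4.1 do not require this assumption.

### 4.1 Types of neurons

Keep the notation of Section 3.2 and fix $\eta\in(0,1)$. For a signal $f$, let
$$\mu(f)=\langle\mathbf 1,q(f)\rangle\ge2\tau\|p(f)\|_1 .$$
When $\mu(f)>0$, a hat denotes division by $\mu(f)$.

**Definition 10.** A signal $f$ has *type* $i$ if $\mu(f)>0$ and $\|\hat q(f)-e_i\|_1\le\eta$. A signal has at most one type. The type $t(v)$ of a neuron is that of $g_v$, if it exists.

Define $\ell(f)$ by the same recursion as $p(f)$, except that $\ell_j(u_v)=0$ whenever $v$ has type $j$. Thus $0\le\ell(f)\le p(f)$, and $\ell_j$ is the part of $p_j$ carried by paths that avoid neurons of type $j$.

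**Lemma 11.**

1. *Every signal satisfies $E_j(f)\ge\eta\tau\,\ell_j(f)$ for all $j$.*
2. *Let $f$ have type $i$, and let $K\subseteq V$. There are $a\in\mathbb R^k_+$ and weights $\omega_v\ge0$, supported on neurons that feed into $f$ and have a type in $K$, with the following property. If $c_j=\sum_{t(v)=j}\omega_v$, then*
$$\hat\ell_j(f)=a_j+\sum_{t(v)\ne j}\omega_v\hat\ell_j(g_v)\qquad(j\in K), \tag{7}$$
$$a+c=e_i+W^\top a+\xi, \tag{8}$$
*where $\xi=\hat q(f)-e_i-\sum_v\omega_v(\hat q(g_v)-e_{t(v)})$ satisfies $\|\xi\|_1\le2\eta$.*

**Proof.** 1) We use induction along the network. The claim holds for inputs and for neurons of type $j$, and it is preserved by nonnegative combinations. If $v$ does not have type $j$, then
$$2M_j(g_v)\ge\|q(g_v)-\mu(g_v)e_j\|_1\ge\eta\mu(g_v)\ge2\eta\tau\,\ell_j(g_v).$$
Lemma 6.2 and the claim for $g_v$ now give the claim for $u_v$.

2) Expand $p(f)$ repeatedly by its recursion, stopping at the inputs and at neurons with a type in $K$. After normalization this gives
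$$\hat p(f)=a+\sum_v\omega_v\hat p(g_v).$$
For $j\in K$, the expansion passes through no neuron of type $j$. The same expansion of $\ell_j(f)$ therefore gives (7). Multiplication by $I-W^\top$ gives
$$\hat q(f)=(I-W^\top)a+\sum_v\omega_v\hat q(g_v),$$
which is (8). Summing coordinates shows that $\sum_v\omega_v\le1$, so $\|\xi\|_1\le2\eta$. ∎

### 4.2 Convergence rates for dense layers

For $r\in(0,1)$, let $\gamma(r)$ be the unique positive solution of
$$r\int_0^1e^{\gamma t}\,dt=1 .$$
The function $\gamma$ is continuous. Since the integral lies strictly between $e^{\gamma/2}$ and $e^\gamma$,
$$\ln(1/r)<\gamma(r)<2\ln(1/r). \tag{9}$$

**Proposition 12.** *Let Assumption 9 hold, let $0<\delta<1/6$, and put $\beta=1-6\delta$. Every concave network of depth $D$ and size $s\le e^{\delta^2d}-2k$ has error*
$$\varepsilon\ge\frac{\delta^2\rho^2(1-\rho)^2}{160k^3}\,\max\Big\{(\beta\rho)^D,\ \exp\Big(-\frac{\gamma(\beta\rho)}{\beta}\cdot\frac sd\Big)\Big\}.$$

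**Proof.** Put $\eta=\delta\rho/2$, $\phi=\delta\rho/k$, and $\gamma'=\gamma(\beta\rho)/\beta$. The size condition implies $\delta^2d>1$, so $1/d<\delta$. We may assume $\varepsilon\le\eta\tau/(8k)$, since otherwise the bound holds. Lemma 6.3 then gives $\|q(F_i)-e_i\|_1\le\eta/4$. Hence $F_i$ has type $i$ and $\mu(F_i)\ge1/2$.

*Part 1: Choice of a set of coordinates.* Let $\mathcal F$ consist of the outputs and those $g_v$ that have a type. For each $f\in\mathcal F$ of type $i$, fix the expansion of Lemma 11.2 with $K=V-i$, and let
$$\Lambda_f=\{j\ne i:a_j\ge\phi\}.$$
Write $W_i(S)=\sum_{j\in S}W_{ij}$. Call $f$ *exposed* if $W_i(\Lambda_f)\ge\delta\rho$. In that case $|\Lambda_f|\ge\delta d$.

Form $H\subseteq V$ by including each coordinate independently with probability $\delta$. For an exposed $f$, the set $H$ misses $\Lambda_f$ with probability at most $e^{-\delta^2d}$. Since $\sum_jW_{ij}^2\le\rho^2/d$, Fact 18 gives $\mathbb P(W_i(H)>2\delta\rho)\le e^{-2\delta^2d}$. As $|\mathcal F|\le s+k$, a union bound provides a set $H$ such that

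- $H$ meets $\Lambda_f$ for every exposed $f$;
- $W_i(H)\le2\delta\rho$ for every $i$, and in particular $H\ne V$.

*Part 2: A recursion.* Define $\Phi(f)=\sum_{j\in H}\hat\ell_j(f)$. Let $f\in\mathcal F$ have type $i\notin H$. By (7),
$$\Phi(f)\ge\sum_{j\in H}a_j+\sum_{t(v)\notin H}\omega_v\Phi(g_v). \tag{10}$$
If $f$ is exposed, this gives $\Phi(f)\ge\phi$.

Suppose that $f$ is not exposed. Since $c_i=0$, equation (8) gives $a_i\ge1-|\xi_i|$. For $j\ne i$ it then gives
$$\min\{c_j,\rho/d\}\ge W_{ij}-a_j-|\xi_i|W_{ij}-|\xi_j| .$$
Sum over $j\notin H\cup\Lambda_f\cup\{i\}$. The omitted coordinates have $W_i$-weight at most $4\delta\rho$. The terms $a_j$ total at most $k\phi=\delta\rho$, and the terms involving $\xi$ total at most $2\eta=\delta\rho$. Therefore
$$\sum_{j\notin H}\min\{c_j,\rho/d\}\ge\beta\rho. \tag{11}$$

*Part 3: Solution of the recursion.* Let $f\in\mathcal F$ have a type outside $H$. Suppose it has depth at most $r$ and involves only the first $n$ neurons. We claim that
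$$\Phi(f)\ge\phi\max\{(\beta\rho)^r,e^{-\gamma'n/d}\}. \tag{12}$$
This holds if $f$ is exposed. Otherwise we use induction along the network. Every $g_v$ with $\omega_v>0$ has depth at most $r-1$, so (10) and (11) give the first bound.

For the second, consider $j\notin H$ with $c_j>0$. Let $v_j$ be the last neuron of type $j$ with $\omega_{v_j}>0$, and put $\Delta_j=n+1-v_j$. These are distinct positive integers. Since $g_v$ involves only the first $v-1$ neurons, (10) gives
$$\Phi(f)\ge\phi\, e^{-\gamma'n/d}\sum_jc_je^{\gamma'\Delta_j/d}.$$
Let $\psi$ equal $d\min\{c_j,\rho/d\}$ on each interval $((\Delta_j-1)/d,\Delta_j/d]$, and zero elsewhere. Then $0\le\psi\le\rho$, and $\int\psi\ge\beta\rho$ by (11). As the exponential is increasing,
$$\sum_jc_je^{\gamma'\Delta_j/d}\ge\int_0^\infty\psi(t)e^{\gamma't}\,dt\ge\rho\int_0^\beta e^{\gamma't}\,dt=1 .$$
This proves (12).

Finally, choose $i\notin H$. Lemmas 6.3 and 11.1 give
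$$\frac{10k^2\varepsilon}{\tau}\ge\sum_{j\in H}E_j(F_i)\ge\frac{\eta\tau}{2}\,\Phi(F_i).$$
Substituting (12) with $r=D$ and $n=s$ completes the proof. ∎

## 5. Exact computation by concave networks

Proposition 12 needs a size restriction, because Lemma 5 attains zero error at depth $k$. We now find the exact size at which zero error becomes possible. In place of Assumption 9 we use the following.

**Assumption 13.** $W_{ij}>0$ if and only if $W_{ji}>0$. We denote by $\Gamma$ the graph on $V$ whose edges are these pairs with $i\ne j$.

**Proposition 14.** *Under Assumption 13, the least size of a concave network with zero error equals the number of nonempty sets $S\subseteq V$ that induce a connected subgraph of $\Gamma$. For positive $W$, this number is $2^k-1$.*

**Proof.** *Part 1: Lower bound.* Choose $\eta$ so small that every neuron with a type satisfies $\hat q(g_v)=e_{t(v)}$ exactly. By Lemmas 6.3 and 11.1, we have $q(F_i)=e_i$ and $\ell(F_i)=0$. In particular, $\xi=0$ in the applications of (8) below. For a neuron with a type, put
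$$S_v=\{t(v)\}\cup\{j:\ell_j(g_v)>0\}.$$
We show that every connected set $S$ equals some $S_v$.

First apply Lemma 11.2 to $F_i$ with $K=V$. Equation (7) forces $a=0$, and then (8) gives $c=e_i$. Thus some neuron $v$ of type $i$ has $\omega_v>0$. By (7), it satisfies $S_v=\{i\}$.

Consequently, there is a first neuron $v$ with $S_v\subseteq S$. Let $i=t(v)$, and expand $g_v$ with $K=V-i$. If $\omega_w>0$, then (7) gives $S_w\subseteq S_v\cup\{t(w)\}$. The choice of $v$ therefore forces $t(w)\notin S$. Hence $c$ vanishes on $S$, and (8) becomes
$$a_j=(e_i)_j+\sum_la_lW_{lj}\qquad(j\in S).$$
Connectivity implies $a_j>0$ throughout $S$. By (7), $S_v=S$.

*Part 2: Upper bound.* We use state elimination, a standard device in optimal stopping (Sonin, 1999). We claim that, for every $K\subseteq V$, the coordinates $z_K$ can be computed with one neuron for each connected set meeting $K$. The proof is by induction on $|V|$, now allowing $|V|<2$. The case $K=\emptyset$ is trivial.

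Choose $i\in K$, and let $\tilde z$ solve (1) with the cap on coordinate $i$ removed. Monotonicity gives $\tilde z\ge z$. If $z_i<1$, uniqueness gives $\tilde z=z$. Hence
$$z_i=\min\{1,\tilde z_i\},\qquad\tilde z_i=\frac{x_i+\sum_{j\in N}W_{ij}\tilde z_j}{1-W_{ii}}, \tag{13}$$
where $N$ is the set of neighbors of $i$.

Substitution shows that $\tilde z_{V-i}$ is the fixed point of a layer with weights and inputs
$$W_{jl}+\frac{W_{ji}W_{il}}{1-W_{ii}},\qquad x_j+\frac{W_{ji}x_i}{1-W_{ii}} .$$
Its row sums are at most $\rho$, and its graph is $\Gamma-i$ with $N$ made into a clique. Its connected sets meeting $N$ are exactly the nonempty sets $S$ for which $S+i$ is connected in $\Gamma$. By induction and (13), we obtain $z_i$ with one neuron for each connected set containing $i$.

Finally, $z_{V-i}$ is the fixed point of the layer $W_{V-i,V-i}$ with inputs $x_j+W_{ji}z_i$. By induction, $z_{K-i}$ costs one further neuron for each connected set that meets $K$ and avoids $i$. ∎

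## 6. Applications

### 6.1 Fully connected layers

The comparison of the Jacobi and Gauss–Seidel iterations for nonnegative matrices is classical (Varga, 1962). The next result compares them with all concave networks.

**Corollary 15.** *Fix $\rho\in(0,1)$, and let $W_{ij}=\rho/k$ for all $i,j$. Let $k\to\infty$, and let $L=L(k)$ satisfy $L/\ln k\to\infty$ and $\ln L=o(k)$. Consider concave networks with error at most $e^{-L}$.*

1. *Their least size is $(1+o(1))\,kL/\gamma(\rho)$. The Gauss–Seidel iteration attains it.*
2. *Those of size $e^{o(k)}$ have depth at least $(1-o(1))\,L/\ln(1/\rho)$. The plain fixed point iteration attains this bound.*
3. *If $L=o(k)$, the depth bound holds without any restriction on size.*

**Proof.** Start from $\mathbf 1$ and update the coordinates cyclically by (1), using one neuron for each update. Let $\varepsilon_n$ be the error of the $n$-th update, with $\varepsilon_n=1$ for $n\le0$. Then
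$$\varepsilon_n\le\frac\rho k\sum_{t=1}^k\varepsilon_{n-t}.$$
Hence $\varepsilon_n\le e^{-\gamma_kn/k}$, where $\gamma_k$ solves $\frac\rho k\sum_{t=1}^ke^{\gamma_kt/k}=1$. Convergence of the Riemann sums gives $\gamma_k\to\gamma(\rho)$. Thus $k+\lceil kL/\gamma_k\rceil$ neurons suffice. For the plain iteration, $\lceil L/\ln(1/\rho)\rceil$ layers suffice.

Both networks have size $e^{o(k)}$. For networks of such size, Proposition 12 applies with $d=k$ and any fixed $\delta$, once $k$ is large. It gives
$$L\le O(\ln k)+\min\Big\{D\ln\frac1{\beta\rho},\ \frac{\gamma(\beta\rho)\,s}{\beta k}\Big\}.$$
Letting $\delta\to0$ proves points 1 and 2.

After visiting $m$ states, the walk reaches a new one before being killed with probability $\rho(k-m)/(k-\rho m)$. For $D<k$ this gives
$$\pi_D(i)=\prod_{m=1}^D\frac{\rho(k-m)}{k-\rho m}\ge\big(\rho(1-D/k)\big)^D .$$
Point 3 follows from Proposition 7, since we may assume $D\le L/\ln(1/\rho)=o(k)$. ∎

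The optimal saving in neurons over the plain iteration is therefore $\gamma(\rho)/\ln(1/\rho)$. By (9), it lies strictly between one and two. For $\rho=1/2$ it is about $1.81$.

**Remark 16.** The sign constraint is essential. For the layer of Corollary 15, we have $z_i=\min\{1,x_i+t\}$, where $t=\frac\rho k\sum_j\min\{1,x_j+t\}$. Let $\Sigma_m$ be the sum of the $m$ smallest inputs. Solving for $t$ gives
$$t=\min_{0\le m\le k}\frac{\rho(k-m+\Sigma_m)}{k-\rho m}.$$
With signed weights, the sorting network of Batcher (1968) therefore yields an exact ReLU network with skip connections, $O(k\log^2k)$ neurons, and depth $O(\log^2k)$. An exact concave network needs $2^k-1$ neurons and depth $k$.

### 6.2 Convolutional layers

**Corollary 17.** *Let $V=(\mathbb Z/N\mathbb Z)^n$ with $N\ge3$. Let $W_{ij}=\rho/(2n)$ for nearest neighbors and $W_{ij}=0$ otherwise. Let $D<N$, and let $\varepsilon^*_D$ be the infimum of the errors of concave networks of depth at most $D$.*

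1. *If $n=1$, then*
$$\frac{1-\rho}{20k^2}\,\rho_*^D\le\varepsilon_D^*\le4\rho_*^D,\qquad\rho_*=\frac{\rho}{1+\sqrt{1-\rho^2}} .$$
*The upper bound is attained with at most $2kD$ neurons.*
2. *If $n\ge3$, and $\kappa_n$ is the constant in Fact 19, then*
$$\frac{(1-\rho)\kappa_n}{40k^2}\,\rho^{2D/\kappa_n}\le\varepsilon^*_D\le\rho^D .$$

**Proof.** By Lemma 5 and Proposition 7, it suffices to estimate $\pi_D$.

1) Let $\theta>0$ satisfy $\cosh\theta=1/\rho$, so that $e^{-\theta}=\rho_*$. When the walk first reaches its $m$-th distinct state, it stands at an end of the visited arc. Label this arc $1,\dots,m$. The probability of leaving it alive from $l$ is
$$\frac{\cosh((l-(m+1)/2)\theta)}{\cosh((m+1)\theta/2)}.$$
Indeed, this function solves $f(l)=\frac\rho2(f(l-1)+f(l+1))$ with $f(0)=f(m+1)=1$. Therefore
$$\pi_D(i)=\prod_{m=1}^D\frac{\cosh((m-1)\theta/2)}{\cosh((m+1)\theta/2)}=\frac{\cosh(\theta/2)}{\cosh(D\theta/2)\cosh((D+1)\theta/2)},$$
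which lies between $e^{-D\theta}$ and $4e^{-D\theta}$. In Lemma 5, the outputs depend only on neurons $u_{S,i}$ for which $S$ is an arc with endpoint $i$. There are at most $2kD$ of them.

2) We use the classical estimate of the range by the escape probability (Dvoretzky and Erdős, 1951). Let $R_t$ be the number of sites visited by the unkilled simple random walk on $\mathbb Z^n$ at times $0,\dots,t$. Counting last visits gives $\mathbb ER_t\ge\kappa_n(t+1)$. Since $R_t\le t+1$,
$$\mathbb P\big(R_t>\kappa_n(t+1)/2\big)\ge\kappa_n/2 .$$
Take $t=\lfloor2D/\kappa_n\rfloor$, so that this event implies $R_t>D$. The first $D+1$ distinct sites form a connected set of diameter less than $N$, so they remain distinct on the torus. Independently of its path, the killed walk survives $t$ steps with probability $\rho^t$. Hence $\pi_D(i)\ge\frac{\kappa_n}2\rho^{2D/\kappa_n}$. The upper bound comes from the plain iteration. ∎

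The number $\rho_*$ is the rate of Chebyshev acceleration for linear systems (Golub and Varga, 1961). Here it is attained for a nonlinear layer and without negative weights. As $\rho\to1$, and apart from the prefactors, the logarithm of the optimal error falls by about $\sqrt{2(1-\rho)}$ per layer in one dimension. In any fixed dimension $n\ge3$, it falls by only $\Theta(1-\rho)$.

## 7. Future research directions

The competing networks may use any nondecreasing concave activations, but the equilibrium layer in this study is the capped ReLU layer. Lemma 6.3 relies on its sharp transition from an affine to a saturated regime. The optimal rates for tanh or sigmoid layers remain open.

Lemma 6.2 relies on concavity. We do not know whether activations that are only monotonic and weakly scalable, as allowed by Assumption 5 of Piotrowski et al. (2024), permit faster convergence. It would also be useful to obtain analogous rates for the mean squared error under a natural input distribution.

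## 8. Conclusion

We have determined how far the fixed point iteration of a capped ReLU layer can be improved within the class of concave networks. The optimal error at a given depth is governed by the number of distinct states visited by the walk of the weight matrix. Substantial acceleration is possible when the walk frequently revisits its states, as in one-dimensional convolutions. For the uniform layer and subexponential size, the plain iteration has asymptotically optimal depth, and its Gauss–Seidel version has asymptotically optimal size.

## Appendix A. Known results

**Fact 18** (Hoeffding, 1963). *Let $Y_j\in[0,w_j]$ be independent random variables, and let $t>0$. Then*
$$\mathbb P\Big(\sum_j(Y_j-\mathbb EY_j)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_jw_j^2\Big).$$

**Fact 19** (Pólya, 1921). *For $n\ge3$, the probability $\kappa_n$ that the simple random walk on $\mathbb Z^n$ never returns to its starting point is positive.*
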